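Claude

*Autonomous unpublished manuscript*

УДК 519.21

# STOCHASTIC OPTIMIZATION PROCEDURE WITH MARKOV SWITCHING AND A HÖLDER REGRESSION FUNCTION: CONVERGENCE AND THE EXACT THRESHOLD FOR POWER GAINS

We study the multi-dimensional continuous Kiefer–Wolfowitz procedure switched by a uniformly ergodic Markov jump process with bounded intensity. The averaged gradient system is exponentially stable, but in each state of the environment the regression function need only be Hölder continuous of order $\nu\in(0,1]$. Under growth conditions at infinity, we give conditions on the gains that ensure convergence with probability 1 for every value of the averaging parameter. For a step of order $t^{-\alpha}$, $0<\alpha\le1$, and a difference width of order $t^{-\gamma}$, $\gamma>0$, convergence holds throughout this class if and only if $\alpha>\gamma\max\{3-2\nu,\,1/\nu\}$.

2020 *Mathematics Subject Classification:* 62L20, 60J25, 34C29.

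**Introduction.** Kiefer and Wolfowitz [1] located the maximum of a regression function by means of noisy finite differences. Continuous versions of their procedure are treated in [2]. Khimka and Chabanyuk [3] considered a regression function $C(u,x)$ that depends on a Markov environment $x(t/\varepsilon)$. Using a perturbed Lyapunov function [4], they gave convergence conditions for small $\varepsilon$. Their conditions involve the derivative in $u$ of the difference quotient of $C(u,x)$, bounded uniformly in the difference width. This amounts to a second-order smoothness requirement in every state $x$.

For discrete procedures with Markov noise, convergence is known for Lipschitz fields [5], for Hölder fields [6], and for fields that are Hölder in the mean [7]. These results concern a fixed field, whereas the difference quotient of a rough function becomes more singular as the width tends to zero. Rásonyi and Tikosi [8] treat the Kiefer–Wolfowitz procedure with discontinuous, piecewise Lipschitz sample functions and mixing noise. They require bounded conditional densities of the noise, which excludes finite environments. Prokhorov et al. [9] obtain complexity bounds for a batched gradient-free method with Markov noise and a strongly convex, possibly nonsmooth, objective. None of these works determines how fast the width may decrease, relative to the step, when the sample functions are rough.

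In this article we answer that question for the procedure of [3] with power gains. Theorem 1, which allows general gains, replaces second-order smoothness by Hölder continuity. It also removes the smallness of $\varepsilon$ and the integrability conditions on $ab$ and $ab^2$, where $a$ is the step and $b$ is the width. Theorem 2 shows that the resulting relation between $a$ and $b$ is exact for power gains, including the boundary case.

The usual estimate does not reach this threshold. During one sojourn of the environment the procedure moves by about $ab^{\nu-1}$, and the difference quotient may change by $(ab^{\nu-1})^\nu/b$. This is small when $a=o(b^{1+1/\nu-\nu})$. The exact exponent $\max\{3-2\nu,1/\nu\}$ is strictly smaller for every $\nu<1$. To obtain it, we bound the dependence between the procedure and the environment on all spatial scales at once.

The proof borrows several classical ideas: control of averages by entropy dissipation [10], commutator estimates for mollified transport equations [11, 12], chaining [13], and the stopping argument of John and Nirenberg [14]. The counterexample uses the ratchet effect known in physics [15], and it is verified with a perturbed test function as in [3, 4].

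## 1. Statement of the problem and notation.

Let $x(t)$, $t\ge0$, be a Markov jump process in a measurable space $(X,\mathbf X)$, with an arbitrary initial distribution and the generator

$$Q\varphi(x)=q(x)\int_XP(x,dy)[\varphi(y)-\varphi(x)],\qquad \sup_xq(x)<\infty .$$

We assume that it is uniformly ergodic with stationary distribution $\pi$, so that its transition function satisfies

$$\sup_x\|P_t(x,\cdot)-\pi\|\le Ke^{-ct}. \tag{1}$$

Here $\|\cdot\|$ is the total variation norm for measures and the supremum norm for functions. The letters $c,K$ denote positive constants that may change from line to line. A prime denotes the gradient in the space variable, and the product of two vectors is their scalar product.

The regression function $C(u,x)$ is continuous in $u\in R^d$, and bounded and measurable in $x$. The gains $a(t),b(t)$ are positive Borel functions, and $a$, $b$, $1/b$ are locally bounded. For $\varepsilon>0$ put $x_t=x(t/\varepsilon)$. The procedure is

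$$\frac{du^\varepsilon(t)}{dt}=a(t)\nabla_{b(t)}C(u^\varepsilon(t),x_t),\qquad
\nabla_bC(u,x)=\Big\{\frac{C(u+be_i,x)-C(u-be_i,x)}{2b}\Big\}_{i=1}^d, \tag{2}$$

where $e_i$ are the coordinate vectors. A *solution* is a locally absolutely continuous process that satisfies (2) and is adapted to a filtration $(\mathcal F_t)$ with respect to which $x_t$ is Markov. Under the conditions below, the right-hand side of (2) is continuous in $u$ and grows at most linearly. Hence global solutions exist, by Carathéodory's theorem and a measurable choice between the jumps. They need not be unique, and our results apply to each of them.

The averaged system is

$$\frac{du}{dt}=C'(u),\qquad C(u)=\int_X\pi(dx)C(u,x), \tag{3}$$

and we write $\widetilde C(u,x)=C(u,x)-C(u)$. Let $u_0$ be the maximum point of $C(u)$. A *Lyapunov function* is a function $V\in C^1(R^d)$ such that $V(u_0)=0$ and $\inf_{|u-u_0|\ge r}V(u)>0$ for every $r>0$.

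A function $G(u,x)$ is *centered* if $\int\pi(dx)G(u,x)=0$ for all $u$. A *modulus* is a concave nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=\rho(0+)=0$. It satisfies $\rho(\lambda r)\le\max(1,\lambda)\rho(r)$. We say that $G$ *has modulus* $\rho$ if $|G(u,x)-G(\hat u,x)|\le\rho(|u-\hat u|)$ for all $u,\hat u,x$.

Growth is measured by a fixed weight $\ell:R^d\to[1,\infty)$ with Lipschitz constant at most 1. The main examples are $\ell\equiv1$ and $\ell(u)=1+|u|$. Finally, for $0<\nu\le1$ and $0<b<1$ put

$$\kappa(\nu)=\max\{3-2\nu,\,1/\nu\},\qquad
\psi_\nu(b)=\begin{cases}b^{\kappa(\nu)},&\nu\ne1/2,\\ b^2/\ln^2(1/b),&\nu=1/2.\end{cases}$$

Thus $\kappa(\nu)=3-2\nu$ for $\nu\ge1/2$, and $\kappa(\nu)=1/\nu$ for $\nu\le1/2$.

## 2. Convergence of the stochastic optimization procedure.

**Theorem 1.** *Suppose that system (3) has a Lyapunov function $V$ such that*

*C1:* $C'(u)V'(u)\le-c_0V(u)$, $c_0>0$;

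*C2:* $\ell(u)|V'(u)|\le c_1(1+V(u))$.

*Suppose that $C(u,x)=A(u,x)+B(u,x)$, with both terms bounded and measurable in $x$, where*

*C3: $A$ is differentiable in $u$, $|A'(u,x)|\le c_2\ell(u)$, and $A'$ has some modulus $\omega$;*

*C4: $B$ is centered, and $|B(u,x)-B(\hat u,x)|\le c_3|u-\hat u|^\nu$ for $|u-\hat u|\le1$, where $0<\nu\le1$.*

*Suppose that $b$ is nonincreasing and that, as $t\to\infty$,*

*C5:* $\displaystyle\int_0^\infty a(s)ds=\infty,\quad b(t)\to0,\quad a(t)b^{2\nu-2}(t)\ln t\to0,\quad \frac{a(t)}{\psi_\nu(b(t))}\to0.$

*Then, for every $\varepsilon>0$ and every initial value, each solution of (2) converges to $u_0$ with probability 1.*

*If $B=0$, then $b$ need not be monotone, and C5 may be replaced by $\int_0^\infty a(s)ds=\infty$, $b(t)\to0$, $a(t)\ln t\to0$.*

**Theorem 2.** *Let $a(t)=a_0(1+t)^{-\alpha}$ and $b(t)=b_0(1+t)^{-\gamma}$, where $a_0,b_0,\gamma>0$ and $0<\alpha\le1$. Fix $d\ge1$, $\nu\in(0,1]$ and $\varepsilon>0$. The procedure (2) converges to $u_0$ with probability 1 for all environments of Section 1, all regression functions satisfying C1–C4, and all initial values if and only if*

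$$\alpha>\kappa(\nu)\gamma . \tag{4}$$

*If (4) fails, there is a counterexample with four states, $d=1$, $u_0>0$ and $C(u)=-(u-u_0)^2/2$, for which*

$$P\Big\{\limsup_{t\to\infty}u^\varepsilon(t)\le0\Big\}\to1\quad\text{as }u^\varepsilon(0)\to-\infty .$$

**Remark 1.** Let $a(t)=1/(1+t)$. For $\nu=1/2$ the exact range is $\gamma<1/2$, while the estimate described in the Introduction requires $\gamma<2/5$. For $\nu\le\gamma<1/2$ the classical conditions $\int ab\,dt<\infty$ and $\int a^2b^{-2}dt<\infty$ hold, and yet the procedure can fail. Necessity is proved here only for power gains. We do not know whether the logarithm in $\psi_{1/2}$ is needed.

**Remark 2.** Some decay condition on $a$ is indispensable, although none is stated in [3]. Take $a\equiv1$, $b(t)=(1+t)^{-2}$ and $C(u,x)=-u^2/2+xu$, with symmetric switching between $x=\pm1$. The conditions of [3] hold with $V=u^2$, but the solution of $du/dt=x_t-u$ does not converge. For $B=0$, our condition $a(t)\ln t\to0$ is of a familiar type; see [16].

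**Remark 3.** The growth restrictions in C2–C4 differ from those of [3] and are not implied by them. They serve only to keep the trajectory bounded. If C2 is dropped and C3, C4 hold on each bounded set, then convergence holds almost surely on the event that the trajectory is bounded. This is proved together with Theorem 1.

To prove Theorem 1, we first estimate the generator on the logarithms of smoothed conditional densities of the evolution.

## 3. Properties of the generator of the procedure.

Write the generator of $x_t$ as $Q^\varepsilon=\varepsilon^{-1}Q=\bar q(\bar P-I)$, where $\bar q>0$ is a constant and $\bar P$ is a stochastic kernel. Then $\pi\bar P=\pi$. On a bounded time interval consider an adapted evolution

$$\frac{dy_t}{dt}=a(t)\,[F_t(y_t,x_t)+v_t],\qquad 0<a(t)\le\bar a,\quad |v_t|\le M. \tag{5}$$

Here $v_t$ is any progressively measurable process. The field $F_t(y,x)$ is nonrandom and jointly measurable. For every $t$ it is centered, is bounded by $\sigma>0$, and has modulus $\rho$, where

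$$\Gamma=\int_0^\infty\rho(r)\,r^{-3/2}dr<\infty .$$

Dynkin's formula holds with the operator $L_t\varphi=Q^\varepsilon\varphi+a(t)(F_t+v_t)\varphi'$. **In this section $c$ and $K$ depend only on $d$, $M$ and $Q^\varepsilon$.**

In Lemmas 1–3 the time interval is $[0,T]$, and for some $\Delta>0$

$$|y_0|\le\Delta,\qquad\int_0^Ta(t)dt\le\Delta. \tag{6}$$

In particular, $|y_t|\le R:=(1+\sigma+M)\Delta$.

Let $\Lambda$ be the probability density on $R^d$ proportional to $e^{-|z|}$, and let $\Lambda_r(z)=r^{-d}\Lambda(z/r)$. Then $|\Lambda_r'|=\Lambda_r/r$ off the origin. Take independent vectors $\eta_j$ with density $\Lambda$, independent of everything else, and put

$$r_k=2^{-k}\Delta,\qquad \xi_k=\sum_{j\ge k}r_j\eta_j,\qquad k\ge0 .$$

We have $E|\xi_k|^2\le Kr_k^2$. The density $N_k=\Lambda_{r_k}*N_{k+1}$ of $\xi_k$ is positive and continuously differentiable, and $|N_k'|\le N_k/r_k$.

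Fix $t$, which we omit from the notation where possible. Let $m$ be the law of $x_t$. Let $\mu_x$ be a version of the conditional law of $y_t$ given $x_t=x$, supported in $\{|y|\le R\}$ for every $x$. Define

$$Z_k=y_t+\xi_k,\qquad p_k(z|x)=\int N_k(z-y)\mu_x(dy),\qquad \bar p_k(z)=\int\pi(dx)p_k(z|x).$$

The gradients of $\ln p_k$ and $\ln\bar p_k$ are bounded by $1/r_k$.

For densities $p,\hat p$ let $h^2(p,\hat p)=\int(\sqrt p-\sqrt{\hat p})^2dz\le2$. We use the standard facts that $h$ is a metric, that $h^2$ is convex in each argument, and that

$$\int|p-\hat p|\,dz\le2h(p,\hat p),\qquad\int p\ln(p/\hat p)\,dz\ge h^2(p,\hat p). \tag{7}$$

The dependence between $y_t$ and $x_t$ on the scale $r_k$ is measured by the number $J_k\in[0,2]$ defined by

$$J_k^2=\int m(dx)\,h^2(p_k(\cdot|x),\bar p_k)+\|m-\pi\| .$$

**Lemma 1.** *For every bounded measurable centered function $g$,*

$$|Eg(Z_k,x_t)|\le4\|g\|J_k. \tag{8}$$

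*If $G$ is bounded, centered, and has modulus $\rho_G$, then for every $k$*

$$|EG(y_t,x_t)|\le4\|G\|J_k+K\sum_{j>k}\rho_G(r_j)J_j. \tag{9}$$

*Proof.* Since $\iint g(z,x)\bar p_k(z)dz\,\pi(dx)=0$, the left side of (8) is at most

$$\|g\|\Big(\int m(dx)\int|p_k(z|x)-\bar p_k(z)|dz+\|m-\pi\|\Big)\le(2+\sqrt2)\|g\|J_k .$$

Next, the function $g_j=G-\Lambda_{r_j}*G$ is centered, $\|g_j\|\le K\rho_G(r_{j+1})$, and

$$EG(Z_{j+1},x_t)-EG(Z_j,x_t)=Eg_j(Z_{j+1},x_t).$$

Sum over $j\ge k$, use $Z_j\to y_t$, and apply (8) to $G$ and to each $g_j$. □

Introduce the test functions

$$\varphi_k(y,x)=\int N_k(z-y)\ln p_k(z|x)\,dz .$$

They satisfy $|\varphi_k'|\le1/r_k$, and $\varphi_k'$ has Lipschitz constant at most $K/r_k^2$. Since $|\ln p_k(z|x)-\ln N_k(z)|\le R/r_k$, each $\varphi_k$ is bounded on $\{|y|\le R\}\times X$, uniformly in $t$.

**Lemma 2.** *For every bounded centered field $F$ with modulus $\rho$,*

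$$E\,Q^\varepsilon\varphi_k(y_t,x_t)\le-cJ_k^2+K\|m-\pi\|, \tag{10}$$

$$|E\,F(y_t,x_t)\varphi_k'(y_t,x_t)|\le\frac K{r_k}\sum_{j\ge k}\rho(r_j)J_j. \tag{11}$$

*Proof.* Write $h(x,\hat x)=h(p_k(\cdot|x),p_k(\cdot|\hat x))$ and $\mathcal E=\iint\pi(dx)\bar P(x,d\hat x)h^2(x,\hat x)$. By (7),

$$E\,Q^\varepsilon\varphi_k=\bar q\iint m(dx)\bar P(x,d\hat x)\int p_k(z|x)\ln\frac{p_k(z|\hat x)}{p_k(z|x)}dz\le-\bar q\,\mathcal E+2\bar q\|m-\pi\| .$$

By (1), there is $t_*$ such that the laws of $x_{t_*}$ started at any two points $x,\hat x$ have a common part of mass at least $1/2$. Integrate the inequality $h^2(x,\hat x)\le2h^2(x,\cdot)+2h^2(\hat x,\cdot)$ against this common part, and then against $\pi\otimes\pi$. This gives

$$\iint\pi(dx)\pi(d\hat x)h^2(x,\hat x)\le8E_\pi h^2(x_0,x_{t_*}).$$

The state $x_{t_*}$ is reached by a Poisson number of steps of the chain $\bar P$. For $n$ steps of the stationary chain, the triangle inequality bounds the mean of $h^2$ by $n^2\mathcal E$. Hence the right side is at most $K\mathcal E$. By convexity of $h^2$ we obtain $J_k^2\le K\mathcal E+3\|m-\pi\|$, which proves (10).

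For (11), put $r=r_k$, $Z=Z_k$, $S=(\ln p_k)'$, $\bar S=(\ln\bar p_k)'$ and $F^r=\Lambda_r*F$. Then

$$|F(y,x)-F^r(z,x)|\le K\rho(r)\Big(1+\frac{|z-y|}r\Big),\qquad|\operatorname{div}F^r|\le\frac{K\rho(r)}r. \tag{12}$$

The expectation in (11) equals $E\,F(y_t,x_t)S(Z,x_t)=T_1+T_2+T_3$, where

$$\begin{aligned}
T_1&=E\,F^r(Z,x_t)S(Z,x_t),\\
T_2&=E\,[F(y_t,x_t)-F^r(Z,x_t)]\,[S(Z,x_t)-\bar S(Z)],\\
T_3&=E\,[F(y_t,x_t)-F^r(Z,x_t)]\,\bar S(Z).
\end{aligned}$$

*The term $T_1$.* Integration by parts gives $T_1=-E\operatorname{div}F^r(Z,x_t)$. The divergence is centered, so (8) and (12) give $|T_1|\le K\rho(r)J_k/r$.

*The term $T_2$.* Fix $x$ and write $f=p_{k+1}(\cdot|x)$, $\bar f=\bar p_{k+1}$, $p=\Lambda_r*f$, $\bar p=\Lambda_r*\bar f$. We have

$$(p+\bar p)(S-\bar S)=2(p'-\bar p')-(p-\bar p)(S+\bar S),$$

and therefore $(p+\bar p)|S-\bar S|\le4r^{-1}\Lambda_r*|f-\bar f|$. By the Cauchy–Schwarz inequality,

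$$(\Lambda_r*|f-\bar f|)^2\le2(p+\bar p)\,\Lambda_r*\big(\sqrt f-\sqrt{\bar f}\,\big)^2 .$$

It follows that $\int p|S-\bar S|^2dz\le32r^{-2}h^2(f,\bar f)$. Integrating in $m(dx)$ and using (12), we get $|T_2|\le K\rho(r)J_{k+1}/r$.

*The term $T_3$.* We have $T_3=EG(y_t,x_t)$, where

$$G(y,x)=\int N_k(z-y)[F(y,x)-F^r(z,x)]\bar S(z)dz .$$

This function is centered, and $\|G\|\le K\rho(r)/r$. If $|y-\hat y|\le r$, then

$$|N_k(z-\hat y)-N_k(z-y)|\le2r^{-1}|y-\hat y|N_k(z-y).$$

Hence, by (12) and the concavity of $\rho$,

$$|G(y,x)-G(\hat y,x)|\le\frac{\rho(|y-\hat y|)}r+\frac{K\rho(r)|y-\hat y|}{r^2}\le\frac{K\rho(|y-\hat y|)}r .$$

For $|y-\hat y|>r$ the last bound follows from the bound on $\|G\|$. Thus $G$ has modulus $K\rho/r$, and (9) gives $|T_3|\le Kr^{-1}\sum_{j\ge k}\rho(r_j)J_j$. Since $\rho(r_k)\le2\rho(r_{k+1})$, the three estimates prove (11). □

The bound (11) involves only the oscillation of $F$ on scales up to $r_k$, and not the size of $F$. This allows us to solve the entropy inequalities for all scales together.

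**Lemma 3.** *Suppose that (6) holds and that $\sqrt{\bar a}\,(\Gamma+\sigma/\sqrt\Delta)\le\theta\le1$. Then $Y=\int_0^Ta(t)F_t(y_t,x_t)dt$ satisfies*

$$|EY|\le K\theta\Delta,\qquad E|Y|\le K\Delta .$$

*Proof.* We restore the time in the notation $m_t$, $J_k(t)$, $\varphi_{k,t}$. Put $D=E|y_T|$ and $H_k(t)=E\varphi_{k,t}(y_t,x_t)$. Thus $H_k(t)$ is the value of $\int m(dx)\int p_k\ln p_k\,dz$ at time $t$.

Convexity of $p\ln p$ gives $H_k(0)\le\int N_k\ln N_k\,dz$. By (7),

$$H_k(T)\ge E\ln N_k(y_T+\xi_k)\ge\int N_k\ln N_k\,dz-D/r_k .$$

Also by (7), $E\varphi_{k,s}(y_t,x_t)\le H_k(t)$ for all $s,t$.

Divide $[0,T]$ into $n$ equal parts, and let $\bar t$ be the right end of the part containing $t$. On each part use the last inequality at the left end, and apply Dynkin's formula to $\varphi_{k,\bar t}$. After summation,

$$-\frac D{r_k}\le H_k(T)-H_k(0)\le\int_0^TE\,L_t\varphi_{k,\bar t}(y_t,x_t)dt. \tag{13}$$

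The term containing $v_t$ contributes at most $M\Delta/r_k$. In the other two terms we may replace $(y_t,x_t)$ by $(y_{\bar t},x_{\bar t})$, with an error that tends to zero as $n\to\infty$ for fixed $k$. Indeed, the functions involved are uniformly bounded and equicontinuous in $y$. Moreover, $|y_t-y_{\bar t}|\le\bar a(\sigma+M)T/n$, and a jump on $[t,\bar t]$ has probability at most $\bar qT/n$.

Put

$$\mathcal J_k=\limsup_{n\to\infty}\Big(\int_0^TJ_k^2(\bar t)dt\Big)^{1/2},\qquad
\Sigma=\sqrt{\bar a\Delta}\sum_{j\ge0}\rho(r_j)\mathcal J_j .$$

The series converges, because $J_j\le2$ and $\sum_j\rho(r_j)r_j^{-1/2}\le K\Gamma$. The same bounds justify taking upper limits term by term below.

Apply Lemma 2 at time $\bar t$ in (13). Since $\int_0^Ta^2dt\le\bar a\Delta$ and, by (1), $\int_0^T\|m_{\bar t}-\pi\|dt\le K$, we obtain

$$c\mathcal J_k^2\le K+\frac{D+M\Delta+K\Sigma}{r_k}\le\frac{K(\Delta+D+\Sigma)}{r_k}.$$

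Substitution in the definition of $\Sigma$ gives $\Sigma\le K\sqrt{\bar a}\,\Gamma\sqrt{\Delta(\Delta+D+\Sigma)}$. As $\sqrt{\bar a}\,\Gamma\le1$, we conclude that $\Sigma\le K(\Delta+D)$. Therefore

$$\mathcal J_k^2\le K(\Delta+D)/r_k,\qquad k\ge0. \tag{14}$$

Let $G_t$ be centered, bounded by $\sigma$, and have modulus $\rho(r)+\sigma r/\Delta$. Replace $(y_t,x_t)$ by $(y_{\bar t},x_{\bar t})$ as above, and use (9) with $k=0$ together with (14). This yields

$$\Big|E\int_0^Ta(t)G_t(y_t,x_t)dt\Big|\le K\sqrt{\bar a\Delta}\sqrt{\Delta+D}\,\Big(\Gamma+\frac\sigma{\sqrt\Delta}\Big)\le K\theta\sqrt{\Delta(\Delta+D)}. \tag{15}$$

First take $G_t=w'F_t$, where $w(y)=(\Delta^2+|y|^2)^{1/2}$. Then

$$D\le Ew(y_T)\le(\sqrt2+M)\Delta+K\sqrt{\Delta(\Delta+D)},$$

so $D\le K\Delta$. By (5), $E|Y|\le D+(1+M)\Delta\le K\Delta$. Finally, (15) applied to the coordinates of $F_t$ gives $|EY|\le K\theta\Delta$. □

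**Lemma 4.** *For every $\delta\in(0,1)$ there are $c_\delta,K_\delta>0$, depending only on $\delta,d,M,Q^\varepsilon$, with the following property. Let $y_t$ satisfy (5) on an interval $[s_0,T]$, with an arbitrary initial value, and put $Y_t=\int_{s_0}^ta(s)F_s(y_s,x_s)ds$. If $\bar a\Gamma^2\le c_\delta$, then for all $\lambda>0$*

$$P\Big\{|Y_t|>\delta\int_{s_0}^ta(s)ds+\lambda\ \text{ for some }t\in[s_0,T]\Big\}\le K_\delta\exp\Big(-\frac{c_\delta\lambda}{\bar a\sigma^2}\Big).$$

*Proof.* Let $\theta\in(0,1)$ be a small number, to be chosen below. Put $\Delta=4\bar a\sigma^2/\theta^2$, and assume that $\bar a\Gamma^2\le\theta^2/4$.

Consider a subinterval $[s,\hat s]$ on which the integral of $a$ is at most $\Delta$. After a translation, Lemma 3 applies conditionally on any event of $\mathcal F_s$ of positive probability on which $y_s$ lies in a fixed ball of radius $\Delta$. Countably many such balls cover $R^d$. Hence, almost surely,

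$$|E[Y_{\hat s}-Y_s\mid\mathcal F_s]|\le K_1\theta\Delta,\qquad E[\,|Y_{\hat s}-Y_s|\mid\mathcal F_s]\le K_1\Delta. \tag{16}$$

In the second inequality, $s$ may be replaced by a stopping time with values in $[s,\hat s]$. This is immediate for stopping times with finitely many values. The general case follows by approximation from above, since $Y$ is continuous and bounded. Thus the increment of $Y$ between two stopping times in $[s,\hat s]$ has conditional mean absolute value at most $2K_1\Delta$.

Consider the successive times at which $Y$ has moved by $4K_1\Delta$. Given the past at one of these times, the next occurs by time $\hat s$ with probability at most $1/2$. Therefore $Y^*=\max_{s\le t\le\hat s}|Y_t-Y_s|$ satisfies $P\{Y^*\ge4K_1j\Delta\mid\mathcal F_s\}\le2^{-j}$, and so

$$E[\exp(cY^*/\Delta)\mid\mathcal F_s]\le K. \tag{17}$$

Let $e$ be a unit vector. For small $\theta$, Taylor's formula together with (16) and (17) gives

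$$E[\exp(\theta e(Y_{\hat s}-Y_s)/\Delta)\mid\mathcal F_s]\le\exp(K_2\theta^2),$$

where $K_2$ does not depend on $\theta$.

Divide $[s_0,T]$ by points $s_j$ such that $\int_{s_0}^{s_j}a\,dt=j\Delta$; the last interval may be shorter. Use the preceding estimate on the first $j$ intervals and (17) on the next one. Markov's inequality then gives

$$P\Big\{\max_{s_j\le t\le s_{j+1}}eY_t>2K_2\theta j\Delta+\frac\lambda{\sqrt d}\Big\}\le K\exp\Big(-K_2\theta^2j-\frac{\theta\lambda}{\sqrt d\,\Delta}\Big).$$

Choose $\theta$ so that $2K_2\theta\sqrt d\le\delta$, and sum over $j$ and over $e=\pm e_i$. □

## 4. Proofs of the theorems.

*Proof of Theorem 1.* Write $u(t)=u^\varepsilon(t)$. Put $M=3\sqrt d\,c_2+1$ and $\Delta_0=1/(8M)$, and define $t_n$ by $\int_0^{t_n}a\,dt=n\Delta_0$. Since $a$ is bounded, $t_n\ge cn$. We consider only $n$ so large that $b(t)\le1/4$ for $t\ge t_n$.

Choose an $\mathcal F_{t_n}$-measurable point $z_n$, taking countably many values, with $|u(t_n)-z_n|\le1/8$. Let $l_n=\ell(z_n)$, and let $U_n$ be the closed ball with center $z_n$ and radius $l_n/2$. On this ball $l_n/2\le\ell\le3l_n/2$. Since $C(u)=\int\pi(dx)A(u,x)$, conditions C2 and C3 give

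$$|\nabla_bC(u)|\le(M-1)l_n,\qquad l_n|V'(u)|\le2c_1(1+V(u)),\qquad u\in U_n. \tag{18}$$

Let $\tau_n$ be the minimum of $t_{n+1}$ and the first time after $t_n$ at which $u(t)$ reaches $\partial U_n$. Put

$$\Xi_n(t)=\int_{t_n}^ta(s)\nabla_{b(s)}\widetilde C(u(s),x_s)ds,\qquad\theta_n=l_n^{-1}\max_{t_n\le t\le\tau_n}|\Xi_n(t)| .$$

In Steps 1 and 2 we prove that $\theta_n\to0$ almost surely.

*Step 1. Reduction to (5).* Fix $\delta\in(0,1)$ and condition on the value of $z_n$. Let $\operatorname{pr}$ be the projection onto the ball $\{|y|\le1/2\}$. Define the centered field

$$\hat F_t(y,x)=l_n^{-1}\nabla_{b(t)}\widetilde C(z_n+l_n\operatorname{pr}y,\,x).$$

Since $b$ is monotone, the sets $I_i=\{t:2^{-i-1}<b(t)\le2^{-i}\}$ are intervals. They cut $[t_n,t_{n+1}]$ into finitely many pieces. On the piece contained in $I_i$, put $\bar b=2^{-i}$, and let $\bar a$ be the supremum of $a$ over this piece.

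By C4, the field $\nabla_bB$ is bounded by $Kb^{\nu-1}$ and has modulus $K\min(r,b)^\nu/b$. We combine this with C3 and the inequality $\omega(l_nr)\le l_n\omega(r)$. On the piece, $\hat F_t$ is then bounded by $\sigma=K\bar b^{\nu-1}$ and has modulus

$$\rho_0(r)=K\omega(\min(r,1))+K\min(r,\bar b)^\nu/\bar b .$$

The constants do not depend on $n$, $i$ or $z_n$.

Put $r_*=\delta_1\bar b^{1/\nu}$ and $F_t=\Lambda_{r_*}*\hat F_t$. Choose $\delta_1=\delta_1(\delta)\in(0,1)$ so that

$$\|F_t-\hat F_t\|\le K\rho_0(r_*)\le K(\omega(\delta_1)+\delta_1^\nu)\le\delta .$$

The field $F_t$ is centered, is bounded by $\sigma$, and has modulus $\rho(r)=K\min\{\rho_0(r),\rho_0(r_*)r/r_*\}$. Therefore

$$\Gamma\le K\int_{r_*}^\infty\frac{\rho_0(r)}{r^{3/2}}dr\le K\Big(r_*^{-1/2}+\frac1{\bar b}\int_{r_*}^{\bar b}r^{\nu-3/2}dr+\bar b^{\nu-3/2}\Big)\le\frac{K(\delta)}{\sqrt{\psi_\nu(\bar b)}}. \tag{19}$$

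Indeed, the middle term is at most a constant times $\bar b^{\nu-3/2}$ if $\nu>1/2$, times $\bar b^{-1}\ln(1/\bar b)$ if $\nu=1/2$, and times $\bar b^{-1/(2\nu)}$ if $\nu<1/2$.

Set $y_t=(u(t)-z_n)/l_n$ for $t\le\tau_n$. After $\tau_n$, continue $y_t$ as the solution of the Lipschitz equation $dy/dt=aF_t(y,x_t)$. By (18), this adapted process satisfies (5) on each piece, with $|v_t|\le M$.

*Step 2. Summation of probabilities.* We use C5, (19), the bound $t_n\ge cn$, and the inequality $\psi_\nu(b)\le b^{3-2\nu}$ for $b\le1/4$. They show that, uniformly over the pieces of $[t_n,t_{n+1}]$ as $n\to\infty$,

$$\bar a\Gamma^2\to0,\qquad\bar a\sigma^2\ln n\to0,\qquad\bar a\sigma^2\le K2^{-i}.$$

For large $n$, apply Lemma 4 with $\lambda=\delta$ on the first and last pieces, and with $\lambda=2^{-i/2}$ on each of the other pieces.

For the first and last pieces, the exceptional probability is eventually at most $K_\delta n^{-2}$. Every other piece is an entire interval $I_i$, and so occurs for only one $n$. Its exceptional probability is at most $K_\delta\exp(-cc_\delta2^{i/2})$. These bounds do not depend on $z_n$, and their total sum is finite.

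By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\theta_n\le2\delta\Delta_0+2\delta+\sum_{i:\,2^{-i}\le2b(t_n)}2^{-i/2}.$$

The last sum tends to zero. Since $\delta$ is arbitrary, $\theta_n\to0$ almost surely.

If $B=0$, treat $[t_n,t_{n+1}]$ as a single piece and take $\bar b=1$ in the definitions of $\sigma,\rho_0,r_*$. Then $\sigma$ and $\Gamma$ are bounded, and $a(t)\ln t\to0$ gives the same conclusion.

*Step 3. The Lyapunov function.* Fix a trajectory for which $\theta_n\to0$, and put $w(t)=u(t)-\Xi_n(t)$. Then $dw/dt=a\nabla_bC(u(t))$. By (18), $|w(t)-z_n|\le l_n/4$ up to time $\tau_n$. Consequently $\tau_n=t_{n+1}$ as soon as $\theta_n<1/4$.

Since $C'$ has modulus $\omega$,

$$|\nabla_bC(u(t))-C'(w(t))|\le\sqrt d\,\omega(b(t))+l_n\omega(\theta_n)=o(1)\,l_n .$$

Here and below, $o(1)$ tends to zero as $n\to\infty$, uniformly for $t\in[t_n,t_{n+1}]$. From C1 and (18) we get

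$$\frac{dV(w)}{dt}\le a\big[-c_0V(w)+o(1)(1+V(w))\big],\qquad1+V(u)\le e^{2c_1\theta_n}(1+V(w)).$$

Hence

$$V(u(t))\le(1+o(1))\exp\Big(-\frac{c_0}2\int_{t_n}^ta\,ds\Big)V(u(t_n))+o(1).$$

Taking $t=t_{n+1}$ shows that $V(u(t_n))\to0$. The same inequality then gives $V(u(t))\to0$, so $u(t)\to u_0$.

To obtain Remark 3, take $\ell\equiv1$ and fix an integer $N$. Apply Steps 1 and 2 only to values $|z_n|\le N+1$, with constants depending on $N$. Step 3 then gives convergence on the event $\{\sup_t|u(t)|\le N\}$. □

*Proof of Theorem 2.* Condition (4) implies C5, so sufficiency follows from Theorem 1.

Suppose that $\beta:=\alpha/\gamma\le\kappa(\nu)$. Note that $a$ is a constant multiple of $b^\beta$. It is enough to treat $d=1$, since further coordinates can be added through the term $-\frac12\sum_{j\ge2}u_j^2$. Below, $\mathrm i$ is the imaginary unit, and $f\asymp g$ means $cg\le f\le Kg$.

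*Step 1. The example.* Let $X=\{0,1,2,3\}$, with jumps $x\to x+1\pmod4$ at rate 1. For $\lambda,u_0\in(0,1]$, to be chosen later, put

$$C(u,x)=-\tfrac12(u-u_0)^2+\lambda\operatorname{Re}(\mathrm i^x\Phi(u)),\qquad\Phi(u)=u^p\exp(-\mathrm iu^{-n}),\quad0<u\le1 .$$

Set $\Phi(u)=0$ for $u\le0$, and $\Phi(u)=\Phi(1)$ for $u\ge1$. The exponents $p,n$ and four auxiliary functions $r,v,W,U$ of $t$ are chosen as follows.

(a) If $\beta>3-2\nu$, then $1<\beta\le1/\nu$. Take
$$p=1,\quad n=\beta-1,\quad r=b^\beta,\quad v=1,\quad W=b/2,\quad U=0.$$

(b) If $\beta\le3-2\nu$, take
$$p=3-\max(\beta,1),\quad n=1,\quad r=b^{\min(\beta,1)},\quad W=\sqrt r,\quad v=W^{p-2},\quad U=2W.$$

In both cases $\nu\le p/(n+1)\le1$. The function $\Phi$ is Hölder continuous of order $p/(n+1)$. To see this, let $0\le\hat u<u\le1$. If $u-\hat u\ge u^{n+1}/2$, use $|\Phi(y)|\le y^p$. Otherwise use $|\Phi'(y)|\le Ky^{p-n-1}$ on $[u/2,u]$. Thus C1–C4 hold with $A=-(u-u_0)^2/2$, $V=(u-u_0)^2$ and $\ell=1+|u|$.

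We shall show that the moving interval $[U-W,U]$ acts as a barrier. For large $t$, in both cases,

$$W\to0,\qquad b\le2W,\qquad W/r\ge ct^c,\qquad v\ge1,\qquad av^2/r\asymp1. \tag{20}$$

Put $\zeta(u,t)=\nabla_{b(t)}\Phi(u)$. We claim that, uniformly for $u\in[U-W,U]$ as $t\to\infty$,

$$|\zeta|\asymp v,\qquad\operatorname{Im}(\zeta'/\zeta)\asymp1/r,\qquad\operatorname{Re}(\zeta'/\zeta)=o(1/r), \tag{21}$$

$$|\partial_u^j\zeta|\le Kvr^{-j}\ \ (j\le2),\qquad|\partial_t\partial_u^j\zeta|\le K(W/t)\,vr^{-j-1}\ \ (j\le1). \tag{22}$$

To check this, use $|db/dt|\le Kb/t$ and

$$\Phi^{(j)}(y)=(\mathrm iny^{-n-1})^j\Phi(y)(1+O(y^n)),\qquad y\downarrow0 .$$

In case (a) we have $u-b<0$ and $u+b\in[b/2,b]$. Hence $\zeta=\Phi(u+b)/(2b)$, and (21), (22) follow by differentiation.

In case (b) we have $u\in[W,2W]$, $b\le W^2$, and $\zeta=\frac12\int_{-1}^1\Phi'(u+bs)ds$. Moreover, $\Phi(u+bs)=\Phi(u)e^{\mathrm ibs/u^2}(1+O(W))$. Therefore

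$$\partial_u^j\zeta=(\mathrm iu^{-2})^{j+1}\Phi(u)\Big(\frac{\sin(b/u^2)}{b/u^2}+O(W)\Big),\qquad|\partial_b\partial_u^j\zeta|\le Kvr^{-j-1}.$$

Since $0<b/u^2\le1$, this proves (21) and (22).

*Step 2. The perturbed test function.* By (21), we can choose $\mu=c_*/r$, with a constant $c_*>0$, so that $\operatorname{Im}(\zeta'/\zeta)\ge3\mu$ and $|\operatorname{Re}(\zeta'/\zeta)|\le\mu$ for large $t$. The space-time generator of the procedure is

$$\mathcal L=\partial_t+Q^\varepsilon+[g+a(u_0-u)]\partial_u,\qquad g=\lambda a\operatorname{Re}(\mathrm i^x\zeta).$$

On $[U-W,U]$ define $f=e^{\mu(u-U)}(1+f_1+f_2)$, where

$$f_1=\varepsilon\lambda a\mu\operatorname{Re}\frac{\mathrm i^x\zeta}{1-\mathrm i},\qquad
f_2=\frac{(-1)^x}4\varepsilon^2\lambda^2a^2\mu\operatorname{Re}\frac{\zeta(\mu\zeta+\zeta')}{1-\mathrm i}.$$

Put $w=\lambda av/r$. By (20), $w\le K\lambda$ and $w^2\asymp\lambda^2a/r$. In this step the constants do not depend on $\lambda$ or $u_0$.

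We have $Q\mathrm i^x=(\mathrm i-1)\mathrm i^x$ and $Q(-1)^x=-2(-1)^x$. Hence $Q^\varepsilon f_1+\mu g=0$. Using also the identity $2\operatorname{Re}z_1\operatorname{Re}z_2=\operatorname{Re}(\bar z_1z_2)+\operatorname{Re}(z_1z_2)$, we find

$$Q^\varepsilon f_2+g(\mu f_1+f_1')=\frac{\varepsilon\lambda^2a^2\mu|\zeta|^2}4\Big(\mu+\operatorname{Re}\frac{\zeta'}\zeta-\operatorname{Im}\frac{\zeta'}\zeta\Big)\le-cw^2. \tag{23}$$

By (22), for $j=1,2$,

$$|f_j|+r|f_j'|\le Kw^j,\qquad|\partial_tf_j|\le Kw^jW/(tr).$$

Three contributions to $e^{-\mu(u-U)}\mathcal Lf$ remain to be estimated. The term $g(\mu f_2+f_2')$ is at most $Kw^3$. The terms containing $a(u_0-u)$ are at most $K(u_0+W)a/r$. The time derivatives contribute at most $KW/(tr)\le KWa/r$, because $\alpha\le1$. Together with (23), this gives

$$e^{-\mu(u-U)}\mathcal Lf\le\frac ar\big(-c\lambda^2+K\lambda^3+Ku_0+KW\big).$$

Choose first $\lambda$ and then $u_0>0$ sufficiently small. For all large $t$ we then have $\mathcal Lf\le0$ and $|f_1+f_2|\le1/2$ on $[U-W,U]$.

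*Step 3. The probability of crossing.* Take a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,-1]$ and to 1 on $[-1/2,\infty)$. Put $\hat f=\chi((u-U)/W)f$ on $[U-W,U]$, and $\hat f=0$ for $u<U-W$.

For large $t$, we have $\hat f\ge0$ everywhere and $\hat f\ge1/2$ at $u=U$. The derivatives of the cutoff factor vanish for $u>U-W/2$. Hence

$$\mathcal L\hat f\le Kt^Ke^{-\mu W/2},\qquad u\le U.$$

By (20), the right side is integrable in $t$ at infinity.

Fix a large $T$. While $u\le-b_0$, equation (2) reduces to $du/dt=a(u_0-u)$. For every sufficiently negative initial value, the solution therefore stays below $-b_0$ on $[0,T]$. In particular, $\hat f$ vanishes at its position at time $T$.

Let $\tau$ be the first time $t\ge T$ at which $u^\varepsilon(t)=U(t)$. Dynkin's formula, stopped at $\tau$, gives

$$\tfrac12P\{\tau<\infty\}\le K\int_T^\infty t^Ke^{-\mu W/2}dt .$$

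The right side tends to zero as $T\to\infty$. On the event $\{\tau=\infty\}$ we have $\limsup_{t\to\infty}u^\varepsilon(t)\le0<u_0$, because $U(t)\to0$. □
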